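# Worst-Case Losses of Equilibrium Mean-Variance Policies with Running Objectives

Claude

*Autonomous unpublished manuscript*

### Sharp Bounds for a Nonlocal BSDE

**Abstract** This paper determines how large the solution can be for the nonlocal backward stochastic differential equation (BSDE) through which Lei, Pun and Tang define equilibrium mean-variance (MV) policies with running objectives. Let the horizon be $T$ and the stock–factor correlation be $\varrho\neq0$. Over all running weights with values in $[0,c]$ and all markets whose cumulative squared Sharpe ratio is at most $V$, the largest expected *loss* of the equilibrium policy is
$$\exp\big\{(1+o(1))\,|\varrho|\sqrt{cTV}\big\},\qquad V\to\infty .$$
Smooth weights and smooth, possibly degenerate, one-factor models, both depending on $V$, attain this rate. For a fixed $\alpha$-Hölder weight, $0<\alpha<1$, the exponent is at most of order $V^{(1-\alpha)/2}$, and some weight attains this order along a sequence. For a fixed continuous weight, the loss is $O(V)$ if and only if an explicit bounded-variation condition holds. Finally, we construct a market in which the BSDE has a square-integrable solution for the terminal, exponential and hyperbolic objectives, but none for a certain Hölder weight.

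**Keywords** Mean-Variance Asset Allocation · Time Inconsistency · Nonlocal BSDEs · Stochastic Volterra Equations · Martingale Transforms

## 1 Introduction

The MV criterion of Markowitz [12] is time inconsistent in a dynamic setting. Following Strotz [13], one therefore looks for an equilibrium among the investor's successive selves; see [5] for the general theory. For a criterion on terminal wealth, Basak and Chabakauri [4] showed that the expected equilibrium gain is proportional to the expected cumulative squared Sharpe ratio under a *hedge-neutral* probability measure. Czichowsky [9] extended their analysis to semimartingales. In particular, if the cumulative squared Sharpe ratio is at most $V$, the expected gain is nonnegative and at most linear in $V$.

Lei, Pun and Tang [11] added a running MV objective with a general weight, bounded by a constant $c$. The hedging demand then solves a nonlocal BSDE. They proved its well-posedness in spaces with exponential weights, whose parameter must exceed $12\max\{c^2T^2,1\}$. Estimates in such spaces grow exponentially in $V$. Recent refinements of the theory of BSDEs with unbounded coefficients [15] use weights of the same type, and related Volterra equations are treated in [10]. To our knowledge, it was not known whether the gap between the linear and the exponential bound comes from the method or from the running objective.

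Our contribution has three parts. First, we show that the true worst case is $\exp\{(1+o(1))|\varrho|\sqrt{cTV}\}$, and that it occurs as a loss. The exponent can thus be lowered from order $V$ to order $\sqrt V$, and its leading constant cannot be improved further. Second, we identify the cause as oscillation of the running weight across the investor's selves. We find the optimal power of $V$ in each Hölder class and characterize the continuous weights that admit a linear bound. Third, we show that this effect can destroy solvability in a market where the classical problem is well posed.

The proofs use a signed version of the hedge-neutral density, obtained by the duality between backward and forward Volterra equations [14]. Preservation and loss of positivity for such forward equations are studied in [1, 2, 8]. Here we need the size of the negative part. The upper bound uses Burkholder's method of special functions [7] and is related to the sharp $L\log L$ inequalities in [3]. The lower bound iterates the alternating transform of a double-or-nothing martingale, a classical example from the theory of martingale transforms [6].

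Section 2 recalls the equilibrium problem. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Equilibrium Formulation with Running MV Objectives

Let $B$ and $\widetilde B$ be Brownian motions with correlation $\varrho\in(-1,1)\setminus\{0\}$, driving the factor and the stock respectively. Let $\mathbb F$ be the augmented filtration of $B$, and write $\mathbb E_t$ for conditional expectation at time $t$. A *market* is an $\mathbb F$-progressive Sharpe ratio $\theta$ whose *tradeoff*
$$K_t=\int_0^t\theta_s^2\,ds$$
is finite on $[0,T]$. The interest rate is zero. An amount $u$ held in a stock with volatility $\sigma$ gives the wealth dynamics $dW_s=u_s\sigma_s(\theta_s\,ds+d\widetilde B_s)$.

The self at time $s$ has the objective
$$\int_s^T\lambda(s,\tau)\,\mathbb{MV}_s[W_\tau]\,d\tau+\mathbb{MV}_s[W_T],\qquad \mathbb{MV}_s=\rho(s)\,\mathbb E_s-\frac\gamma2\,\mathbb V_s .$$
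Here $\mathbb V_s$ is the conditional variance, $\gamma>0$, and $\rho$ is continuous with $0<\rho_-\le\rho\le\rho_+$. The *weight* $\lambda$ belongs to the set $\Lambda_c$ of Borel functions from $\{0\le s\le\tau\le T\}$ to $[0,c]$, where $c>0$. Put
$$\pi(s,\tau)=\frac{\lambda(s,\tau)}{1+\int_s^T\lambda(s,t)\,dt},\qquad k(s,t)=1-\int_s^t\pi(s,\tau)\,d\tau,$$
$$a=-\varrho\theta,\qquad A=\varrho^2K,\qquad f=\rho\theta^2/\gamma .$$
The nonlocal BSDE of [11, Section 3.2] reads
$$
\begin{aligned}
Y^\tau_t&=\int_t^\tau(f_s+a_s\bar Z_s)\,ds-\int_t^\tau Z^\tau_s\,dB_s,\qquad 0\le t\le\tau\le T,\\
\bar Z_s&=\int_s^T\pi(s,\tau)Z^\tau_s\,d\tau+k(s,T)Z^T_s .
\end{aligned}\tag{2.1}
$$

**Definition 2.1 (Equilibrium policy)** An adapted solution of (2.1) is *square-integrable* if $Z$ is jointly measurable and $\sup_\tau\mathbb E\int_0^\tau|Z^\tau_s|^2ds<\infty$. Its *equilibrium policy* $\widehat u$ is given by $\sigma_s\widehat u_s=\rho(s)\theta_s/\gamma-\varrho\bar Z_s$.

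In [11] this policy is derived from the extended HJB system for factor models and differentiable weights. We use the resulting BSDE as the definition in general. The drift of the equilibrium wealth is $f+a\bar Z$, so $Y_0^T=\mathbb E[\widehat W_T]-W_0$. Our object of study is the worst-case expected loss
$$\mathcal L_\lambda(V)=\sup\big\{-Y^T_0:\ K_T\le V\text{ a.s.}\big\}\ \ge 0 .$$

## 3 Worst-Case Analysis of the Equilibrium Policy

### 3.1 A Signed Hedge-Neutral Density

We first extend the representation of [4] to running objectives.

**Lemma 3.1** *Let $\lambda\in\Lambda_c$ and $K_T\le V$. Then (2.1) has a unique square-integrable solution, the equation*
$$X_t=1+\int_0^tk(s,t)\,a_sX_s\,dB_s\tag{3.1}$$
*has a unique continuous adapted solution with $\mathbb E\sup_tX_t^2<\infty$, and*
$$Y^T_0=\mathbb E\int_0^Tf_sX_s\,ds.\tag{3.2}$$
*Within this class, $Y^T_0$ is continuous under uniform convergence of $\pi$ and convergence in probability of $\theta$ in $L^2[0,T]$.*

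For $\lambda=0$, the process $X$ is the hedge-neutral density $L=\exp(\int a\,dB-A/2)$, and $\mathcal L_0\equiv0$. In general $\mathbb EX_t=1$, but $X$ can change sign. Its size is governed by transforms of $L$. For $\beta\ge0$ and a bounded deterministic Borel function $\varphi$, set
$$[\varphi]_{u,t}=\operatorname{ess\,sup}\ \mathbb E_u\Big[e^{-\beta(A_t-A_u)}\Big|\frac1{L_u}\int_u^t\varphi(s)\,dL_s\Big|\Big].$$

**Lemma 3.2** *The following estimates hold in every market.*

1. *If $\beta>0$ and $|\varphi|\le1$, then $[\varphi]_{u,t}\le\frac1{2\beta}+3$.*
2. *If $\beta>0$ and $0\le\varphi\le b$, then $[\varphi]_{u,t}\le\frac b{4\beta}+\frac{5b}2$.*
3. *If $\beta\ge0$, then $[\varphi]_{u,t}\le2\big(\sup|\varphi|+\operatorname{TV}_{[u,t]}\varphi\big)$, where $\operatorname{TV}$ denotes total variation.*

Our examples are built from path-dependent Sharpe ratios, and the next lemma moves them into the model class of [11]. Call a market a *smooth factor market* if $\theta_s=\bar\theta(s,R_s)$, where
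$$dR_s=m(s,R_s)\,ds+n(s,R_s)\,dB_s,\qquad R_0=0,\qquad m,n,\bar\theta\in C_c^\infty([0,T]\times\mathbb R).$$
The coefficient $n$ may vanish.

**Lemma 3.3** *Every market with $K_T\le V$ is a limit in probability, in $L^2[0,T]$, of smooth factor markets with $K_T\le V$. Hence $\mathcal L_\lambda(V)$ is unchanged if only these markets are allowed.*

### 3.2 The Sharp Bound for Bounded Weights

In the lower bounds, every self discounts the running criterion at the same exponential rate $r>0$. Only its importance relative to the terminal criterion varies. Put $c_r=cr/(c+r)$ and, for $\varpi:[0,T]\to[0,c_r]$, define
$$\lambda^{\varpi,r}(s,\tau)=\frac{\varpi(s)\,e^{-r(\tau-s)}}{1-\varpi(s)(1-e^{-r(T-s)})/r}.\tag{3.3}$$
Then $\lambda^{\varpi,r}\in\Lambda_c$ and $\pi(s,\tau)=\varpi(s)e^{-r(\tau-s)}$. The main construction measures the effect of an oscillation of amplitude $b$ in $\varpi$.

**Proposition 3.4** *Let $\varepsilon\in(0,\frac14)$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $T$, with the following property. For every $r>0$ and smooth $\varpi_0:[0,T]\to[0,c_r]$ there is $V_*$ such that, whenever $0<b\le c_r-\max\varpi_0$ and $bV\ge V_*$, some smooth $\varpi_1:[0,T]\to[0,b]$ satisfies $|\varpi_1'|\le C_\varepsilon bV$ and*
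$$\mathcal L_\lambda(V)\ge\exp\big\{(1-4\varepsilon)|\varrho|\sqrt{bTV}\big\},\qquad\lambda=\lambda^{\varpi_0+\varpi_1,r}.$$

**Theorem 3.5** *(i) If $\lambda\in\Lambda_c$ and $K_T\le V$, then for all $t$,*
$$|Y^T_t|\le\frac{\rho_+}\gamma\,V\exp\Big\{|\varrho|\sqrt{cTV}+\frac52cT\Big\}.$$
*(ii) The exponent is asymptotically optimal:*
$$\lim_{V\to\infty}\frac1{\sqrt V}\log\sup_{\lambda\in\Lambda_c}\mathcal L_\lambda(V)=|\varrho|\sqrt{cT}.$$
*The limit is the same if one allows only smooth weights of the form (3.3), with arbitrary $r$, and smooth factor markets.*

The theorem holds for every $c>0$. Thus a uniformly small running objective can, for large $V$, turn the nonnegative gain of [4] into a loss exceeding any power of $V$. The myopic demand always has a nonnegative expected gain, so the whole loss comes from the hedging demand.

### 3.3 Regularity of the Weight

The extremal weights in Theorem 3.5 depend on $V$. We now keep the weight fixed. Call $\lambda$ *$\alpha$-Hölder* if $|\lambda(s,\tau)-\lambda(s',\tau)|\le C|s-s'|^\alpha$ for some $C$ and all $s,s'\le\tau\le T$.

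**Theorem 3.6** *Let $0<\alpha<1$.*

*(i) If $\lambda\in\Lambda_c$ is $\alpha$-Hölder, there is $C$ such that $|Y^T_t|\le\exp\{CV^{(1-\alpha)/2}\}$ whenever $K_T\le V$ and $V\ge1$.*

*(ii) Some $\alpha$-Hölder weight of the form (3.3) satisfies*
$$\limsup_{V\to\infty}\ V^{-(1-\alpha)/2}\log\mathcal L_\lambda(V)>0.$$

Whether the linear bound survives depends on the variation of the normalized weight across selves,
$$\mathcal V(\lambda)=\int_0^T\operatorname{TV}_{[0,\tau]}\pi(\cdot,\tau)\,d\tau .$$

**Theorem 3.7** *Let $\lambda\in\Lambda_c$.*

*(i) If $\mathcal V(\lambda)<\infty$ and $K_T\le V$, then $|Y^T_t|\le\frac{\rho_+}\gamma\,e^{2cT+2\mathcal V(\lambda)}\,V$.*

*(ii) If $\lambda$ is continuous and $\mathcal V(\lambda)=\infty$, then $\mathcal L_\lambda(V)/V\to\infty$ as $V\to\infty$.*

For example, let $\lambda(s,\tau)=D_1(\tau-s)/D_2(T-s)$, with $D_1,D_2$ positive and nonincreasing on $[0,T]$. Then
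$$\pi(s,\tau)=\frac{D_1(\tau-s)}{D_2(T-s)+\int_0^{T-s}D_1(t)\,dt}$$
has bounded variation in $s$, uniformly in $\tau$. Exponential, hyperbolic and quasi-hyperbolic discounting therefore all satisfy the linear bound.

### 3.4 Markets with Unbounded Tradeoff

The growth rates above become integrability requirements when the size of the tradeoff is random. Fix $t_0\in(0,T)$ and $\alpha\in(0,1)$. For $\nu>0$, let $\mathcal M_\nu$ be the set of markets that vanish on $[0,t_0]$ and satisfy $K_T\le\Xi$ for some $\mathcal F_{t_0}$-measurable $\Xi\ge1$ with
$$\mathbb E\exp\{\nu\,\Xi^{(1-\alpha)/2}\}<\infty .$$

**Theorem 3.8** *(i) Let $\lambda\in\Lambda_c$. Suppose that either $\mathcal V(\lambda)<\infty$ and $\nu>0$, or $\lambda$ is $\alpha$-Hölder and $\nu$ is large enough, depending on $\lambda$. Then (2.1) has a unique square-integrable solution in every market of $\mathcal M_\nu$.*

*(ii) There are an $\alpha$-Hölder $\lambda\in\Lambda_c$, a number $\nu>0$ and a market in $\mathcal M_\nu$ for which (2.1) has no square-integrable solution.*

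In the market of (ii), the equation is well posed for the terminal objective and for the discounting examples of Section 3.3. For the Hölder weight, the policy after $t_0$ is uniquely determined, but $\mathbb E[Y^T_{t_0}]=-\infty$.

## 4 Concluding Remarks

For bounded running weights, the exponential estimates behind [11] can be reduced to $\exp\{(1+o(1))|\varrho|\sqrt{cTV}\}$ and no further. Among continuous weights, the linear bound of [4] survives, up to a constant, exactly when $\mathcal V(\lambda)<\infty$.

Our extremal markets are designed to respond to the investor's changing preferences, and we do not claim such losses in the CKLS models of [11]. We have not determined the best constant in Theorem 3.6. We also leave open the best constant in Theorem 3.5 under the stronger constraint $|\theta|\le\sqrt{V/T}$.

## A Proofs of Statements

### Proof of Lemma 3.1

Let $\mathbb H$ be the Hilbert space of progressive processes with inner product $\langle x,z\rangle=\mathbb E\int_0^Tx_sz_s\,ds$. For progressive $g$ with $\int_0^T|g|\,ds\in L^2$, let $Z^\tau[g]$ be the martingale integrand of $\int_0^\tau g\,ds$. It is continuous in $\tau$ with values in $\mathbb H$, so it has a jointly measurable version. Define $\bar Z[g]$ as in (2.1), and put $\mathcal Tz=\bar Z[az]$. Then (2.1) is equivalent to $(I-\mathcal T)\bar Z=\bar Z[f]$.

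Itô's formula for $e^{\beta A_t}|\mathbb E_t\int_t^\tau az\,ds|^2$ and Young's inequality give
$$\mathbb E\int_0^\tau e^{\beta A}|Z^\tau[az]|^2ds\le\frac1\beta\,\mathbb E\int_0^Te^{\beta A}z^2ds.$$
Since $\bar Z_s$ is an average, Jensen's inequality gives
$$|\bar Z_s|^2\le c\int_s^T|Z^\tau_s|^2d\tau+|Z^T_s|^2.\tag{A.1}$$
For $\beta=4(1+cT)$, the operator $\mathcal T$ therefore has norm at most $1/2$ in the weighted norm. Hence $I-\mathcal T$ is invertible on $\mathbb H$, with a bound depending only on $c,T,V$.

For $x\in\mathbb H$, stochastic Fubini gives
$$(\mathcal Kx)_t:=\int_0^tk(s,t)x_s\,dB_s=\int_0^tx\,dB-\int_0^t\!\int_0^u\pi(s,u)x_s\,dB_s\,du.$$
This process is continuous, and $\|\sup_t|(\mathcal Kx)_t|\|_{L^2}\le(2+cT)\|x\|$. For bounded deterministic $\varphi$, the Itô isometry yields
$$\langle\varphi x,Z^\tau[g]\rangle=\mathbb E\int_0^\tau g_t\int_0^t\varphi x\,dB\,dt.$$
Because $\int_t^T\pi(s,\tau)d\tau+k(s,T)=k(s,t)$, we obtain $\langle x,\bar Z[g]\rangle=\mathbb E\int_0^Tg\,\mathcal Kx\,dt$. In particular, $\mathcal T^*x=a\,\mathcal Kx$.

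Thus (3.1) has the unique solution $X=1+\mathcal Kx$, where $x=(I-\mathcal T^*)^{-1}a=aX$. Moreover,
$$Y^T_0=\mathbb E\int_0^Tf\,ds+\langle a,\bar Z\rangle=\mathbb E\int_0^Tf\,ds+\langle x,\bar Z[f]\rangle=\mathbb E\int_0^TfX\,ds.$$

Along a convergent sequence as in the statement, dominated convergence gives $a^n\to a$ in $\mathbb H$ and $\mathcal T_n^*\to\mathcal T^*$ strongly. The inverses are uniformly bounded, so $x^n\to x$. Continuity follows from $Y^T_0=\langle\rho a,x\rangle/(\gamma\varrho^2)$. ∎

### Proof of Lemma 3.2

We write the proof for $u=0$; the conditional version is identical. Let $p>1$ solve $p(p-1)=2\beta$, and set
$$U(x)=(1+|x|)^p+\frac p{p-1}(1+|x|)^{1-p}.$$
Since $U'(0+)=0$, this function is $C^2$. It satisfies
$$U(x)\ge|x|,\qquad(1+|x|)^2U''(x)=2\beta U(x),\qquad U(0)=2+\frac1p+\frac1{2\beta}.$$
Let $G=\int\varphi\,dL$ and $x=G/L$. The drift of $e^{-\beta A}LU(x)$ is
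$$e^{-\beta A}a^2L\Big(\tfrac12(\varphi-x)^2U''(x)-\beta U(x)\Big)\le0.$$
This nonnegative process is therefore a supermartingale, which proves 1.

For 2, write $\varphi=\frac b2+\frac b2\widetilde\varphi$ with $|\widetilde\varphi|\le1$, and use $\mathbb E|L_t-1|\le2$. For 3, take the right-continuous version of $\varphi$ and integrate by parts: $G_t=\varphi(t)(L_t-1)-\int_0^t(L_s-1)\,d\varphi(s)$. ∎

### Proof of Lemma 3.3

By the usual approximation by simple processes, we may assume the following structure. There are a grid $0=t_0<\dots<t_J=T$, disjoint bounded open intervals $I_1,\dots,I_d$, and numbers $\theta_w$ indexed by words $w=w_1\dots w_j$. On $(t_j,t_{j+1}]$ we have $\theta=\theta_w$ if the first $j$ grid increments of $B$ lie in $I_{w_1},\dots,I_{w_j}$. If an increment misses all the intervals, which has arbitrarily small probability, then $\theta=0$ from then on.

We may also assume that the tradeoff along every word is at most $V$. Indeed, shrink the first coefficient at which it would exceed $V$ and set the later ones to zero. The squared $L^2[0,T]$ error is at most the excess of the approximating tradeoff over $V$, which tends to zero in probability.

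We store the word in the position of $R$. Start with $O_\emptyset=(-1,1)$. Given disjoint open intervals $O_w$ with centres $y_w$ for $|w|=j$, choose $n_j>0$ small enough that:

- the intervals $O_{wi}=y_w+n_jI_i$ lie in $O_w$;
- with probability close to one, $n_j\sup_{[t_j,t_{j+1}]}|B-B_{t_j}|$ is less than a quarter of the radius of each $O_w$.

Let $h$ be small. Let $\chi$ be a smooth $[0,1]$-valued cutoff supported in $(t_j,t_{j+1}-h)\times\bigcup O_w$. Require $\chi=1$ on the middle halves of the $O_w$ during $[t_j+h,t_{j+1}-2h]$. Put $n=n_j\chi$, and put $\bar\theta=\theta_w\chi$ on $O_w$. Let $m$ be smooth and supported in $(t_{j+1}-h,t_{j+1})\times\bigcup O_{wi}$. Choose it so that its flow moves every point of $O_{wi}$ at distance at least $h$ from the endpoints to within $h$ of $y_{wi}$.

By induction, for small $h$ and with probability close to one, $R_{t_j}$ is within $h$ of $y_w$ for the correct word $w$. It then remains in the middle half of $O_w$ until $t_{j+1}-h$. This gives the approximation.

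After $t_j$, all coefficients vanish outside $\bigcup_{|w|=j}O_w$, so $R$ is frozen once it leaves this set. Consequently, if $R_s\in O_w$ for some $s\ge t_j$, then $R$ has been in $O_{w_1\dots w_i}$ throughout $[t_i,s]$ for each $i\le j$. The tradeoff is thus almost surely bounded by that of a single word, hence by $V$. The last assertion follows from Lemma 3.1. ∎

### Proof of part (i) of Theorems 3.5, 3.6 and 3.7

Put
$$\xi_t=\int_0^t\pi(s,t)a_sX_s\,dB_s,\qquad G_{u,t}=\frac1{L_u}\int_u^t\pi(s,t)\,dL_s .$$
Then $dX=aX\,dB-\xi\,dt$, so $d(X/L)=-(\xi/L)\,dt$. Integrating by parts in $\xi_t=\int_0^t(X_s/L_s)\pi(s,t)\,dL_s$, we find
$$X_t=L_t-\int_0^t\frac{L_t}{L_u}\xi_u\,du,\qquad\xi_t=G_{0,t}-\int_0^tG_{u,t}\,\xi_u\,du.\tag{A.2}$$
Let $\psi(t)=\mathbb E[e^{-\beta A_t}|\xi_t|]$, which is bounded, and let $\Psi(t)=1+\int_0^t\psi\,du$. If $[\pi(\cdot,t)]_{u,t}\le\Gamma(u,t)$, conditioning on $\mathcal F_u$ in (A.2) gives
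$$\psi(t)\le\Gamma(0,t)+\int_0^t\Gamma(u,t)\psi(u)\,du,\qquad\mathbb E[e^{-\beta A_\zeta}|X_\zeta|]\le\Psi(t)\tag{A.3}$$
for all stopping times $\zeta\le t$. Changing time by the inverse of $K$ in (3.2), we deduce
$$|Y^T_0|\le\frac{\rho_+}\gamma\,V e^{\beta\varrho^2V}\,\Psi(T).$$

**(Bounded weights)** Lemma 3.2 allows $\Gamma=\frac c{4\beta}+\frac{5c}2$, so $\Psi(T)\le e^{\Gamma T}$. Take $\beta=\sqrt{cT/(4\varrho^2V)}$.

**(Hölder weights)** The function $\pi(\cdot,t)$ is uniformly $\alpha$-Hölder. On $[u,t]$, approximate it by a step function of mesh $1/V$. The step function has variation at most $CV^{1-\alpha}(t-u)$, and the remainder is at most $CV^{-\alpha}$.

With $\beta=V^{-(1+\alpha)/2}$, Lemma 3.2 allows $\Gamma(u,t)=\Gamma_0+\Gamma_0^2(t-u)$, where $\Gamma_0=C'V^{(1-\alpha)/2}$. Then $\Psi'\le\Gamma_0\Psi+\Gamma_0^2\int_0^t\Psi$. Gronwall's inequality for $\Psi+\Gamma_0\int_0^t\Psi$ gives $\Psi(T)\le e^{2\Gamma_0T}$.

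**(Bounded variation)** Take $\beta=0$ and $\Gamma(u,t)=2c+2\operatorname{TV}_{[0,t]}\pi(\cdot,t)$. Then $\Psi(T)\le e^{2cT+2\mathcal V(\lambda)}$.

For $t>0$, the same proofs apply on $[t,T]$ under $\mathbb P(\cdot\mid E)$, for any $E\in\mathcal F_t$ of positive probability. They bound $|\mathbb E[Y^T_t\mid E]|$, and hence $|Y^T_t|$. ∎

### Proof of Proposition 3.4

For the weights (3.3), the pair $(X,\xi)$ solves
$$dX=aX\,dB-\xi\,dt,\qquad d\xi=\varpi aX\,dB-r\xi\,dt,\qquad(X_0,\xi_0)=(1,0).\tag{A.4}$$
This system also defines $(X,\xi)$ when $A_T$ is finite but unbounded. The Gronwall bounds derived from (A.3) extend to that case by stopping and Fatou's lemma.

**(Step 1: Parameters)** Choose $\kappa\in(0,\frac12]$ with $1+\kappa>e^{(1-\varepsilon^2/2)\kappa}$. For $q>1$ and $\Theta>0$, put
$$\omega=\frac{2(q-1)}{(q+1)\log q}\,(1-q^{-2\Theta})<1.$$
Taking $q$ close to $1$, then $\Theta$ large and $\vartheta>0$ small, we can arrange
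$$\big(1+\kappa(1-\vartheta)\big)(\omega-6\vartheta)-q^{-2\Theta}-3\vartheta>e^{(1-\varepsilon^2/2)\kappa}.\tag{A.5}$$
These constants depend only on $\varepsilon$. Set $t_*=(1-\varepsilon)T$, $\bar A=(1-\varepsilon)\varrho^2V$, and
$$N=\Big\lfloor\frac{\sqrt{bt_*\bar A}}{2\kappa(1+\varepsilon)}\Big\rfloor,\qquad\ell=\frac{t_*}N,\qquad\beta=\frac{b\ell}{4\kappa},\qquad S=\kappa N=\frac{bt_*}{4\beta}.$$
Then $(1+\varepsilon)^2S/\beta\le\bar A$. Below, $o(1)$ refers to $bV\to\infty$, uniformly in $b\le c$. In this limit $N\to\infty$ and $\ell,\beta\to0$.

**(Step 2: The weight and the market)** Divide $[0,t_*]$ into $N$ blocks of length $\ell$. Divide the initial part of each block, of length $\vartheta\ell$, into $M=\lceil\Theta/\beta\rceil$ equal slots numbered $0,\dots,M-1$. Let $e_i=0$ for even $i$ and $e_i=1$ for odd $i$.

Set $\varpi_1=be_i$ on the first half $[s_i,s_i')$ of slot $i$. Set $\varpi_1=0$ outside the slots, and interpolate smoothly on the second halves. Since $1/(\beta\ell)\le V/(\kappa t_*)$, this can be done with $|\varpi_1'|\le C_\varepsilon bV$. By Lemma 3.2, for every discount parameter $\beta'>0$ we may use in (A.3) the constant
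$$\Gamma_{\beta'}=\frac b{4\beta'}+C_0,\qquad C_0=C_0(c,r,T,\varpi_0).\tag{A.6}$$

In slot $i$, let $a_s=(s_i'-s)^{-1/2}$ until $L_s/L_{s_i}$ reaches $q$ (a success) or $\delta=\beta^2$ (a failure). One of these occurs before $s_i'$, because $\int(s_i'-s)^{-1}ds$ diverges. After a success, wait for the next slot. After a failure, wait for the next block. At all other times, set $a=0$.

**(Step 3: The slots of one block)** Shift the start of a block to time $0$ and restart $L$ and $A$ there. Let $t_1=\vartheta\ell$ and $G=\int_0^{t_1}\varpi_1\,dL$. Write $\|Z\|_t=\mathbb E[e^{-\beta A_t}|Z|]$, conditionally on the past of the block. We claim that, uniformly in $x,y\in\mathbb R$,
$$\|L_{t_1}\|_{t_1}\le q^{-2\Theta}+o(1),\qquad\|y+\ell xG\|_{t_1}\ge(\omega-o(1))(\kappa|x|+|y|).\tag{A.7}$$

Let $P_+$ and $P_-$ be the expectations of $e^{-\beta\Delta A}$ over one active slot, restricted to success and to failure respectively. With $p$ as in the proof of Lemma 3.2, optional stopping for $e^{-\beta A}L^p$ and $e^{-\beta A}L^{1-p}$ gives
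$$P_+q^p+P_-\delta^p=1=P_+q^{1-p}+P_-\delta^{1-p}.$$
Since $p-1=2\beta+O(\beta^2)$ and $\delta^{p-1}\to1$, it follows that
$$qP_+=1-2\beta\log q+O(\beta^2),\qquad P_-\to1-1/q.$$

A failure in slot $j$ has discounted probability $P_+^jP_-$. On that event $L_{t_1}=\delta q^j$ and $G=bg_j$, where
$$g_j=\sum_{i<j}e_i(q-1)q^i-e_j(1-\delta)q^j=\frac q{q+1}\big((-q)^j-1\big)+e_j\delta q^j.$$
Hence $\|L_{t_1}\|_{t_1}\le M\delta+(qP_+)^M\to q^{-2\Theta}$.

Next, let $j_0=\lceil\beta^{-1/2}\rceil$ and recall that $\ell b=4\kappa\beta$. The triangle inequality gives
$$\|y+\ell xG\|_{t_1}\ge\sum_{j<j_0}P_+^jP_-\big(|y|-4\kappa\beta|g_jx|\big)+\sum_{j_0\le j<M}P_+^jP_-\big(4\kappa\beta|g_jx|-|y|\big).$$
The coefficient of $|y|$ tends to $1$. Since $|g_j|\le3q^j$ and $qP_+\le1$, the first sum contributes $O(\beta j_0)=o(1)$ to the coefficient of $|x|$. The contribution of the second sum tends to
$$4\kappa\cdot\frac{q-1}q\cdot\frac q{q+1}\int_0^\Theta q^{-2t}\,dt=\kappa\omega.$$
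This proves (A.7).

**(Step 4: Growth over one block)** Let $H_t=\kappa|X_t|+\ell|\xi_t|$, and let the block start from $(X_0,\ell\xi_0)=(x,y)$. As in (A.2),
$$X_t=xL_t-\int_0^t\frac{L_t}{L_u}\xi_u\,du,\qquad\ell\xi_t=e^{-rt}y+\ell xG_{0,t}-\int_0^tG_{u,t}\,\ell\xi_u\,du.$$
For large $bV$ we have $\ell\Gamma_\beta\le2\kappa\le1$. Gronwall's inequality then gives $\|\ell\xi_t\|_t\le2eH_0\le6H_0$ throughout the block.

The variable $G_{0,t_1}-G$ is the integral against $L$ of
$$\varpi_0(s)e^{-r(t_1-s)}-\varpi_1(s)\big(1-e^{-r(t_1-s)}\big).$$
The first term has bounded variation, and the second is at most $br\ell$ in modulus. Lemma 3.2 thus gives $\ell\|G_{0,t_1}-G\|_{t_1}=o(1)$. Since $t_1\Gamma_\beta\le\vartheta$, (A.7) yields
$$\|\ell\xi_{t_1}\|_{t_1}\ge(\omega-6\vartheta-o(1))H_0,\qquad\kappa\|X_{t_1}\|_{t_1}\le(q^{-2\Theta}+3\vartheta+o(1))H_0.$$

On the rest of the block $a=0$, and (A.4) gives
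$$H_\ell\ge e^{-r\ell}\big(1+\kappa(1-\vartheta)\big)|\ell\xi_{t_1}|-\kappa|X_{t_1}|.$$
By (A.5), $\|H_\ell\|_\ell\ge e^{(1-\varepsilon^2/2)\kappa}H_0$ for every initial state, once $bV$ is large. Returning to the original time and iterating over the blocks, we get
$$\mathbb E[e^{-\beta A_{t_*}}H_{t_*}]\ge\kappa\,e^{(1-\varepsilon^2/2)S}.\tag{A.8}$$

**(Step 5: Bounding the tradeoff)** Apply (A.3) and (A.6) with $\beta'=\beta/(1\pm\varepsilon)$. This gives
$$\mathbb E\big[e^{-\beta A_{t_*}/(1\pm\varepsilon)}H_{t_*}\big]\le Ce^{(1\pm\varepsilon)S}.$$
On $\{\beta A_{t_*}>(1+\varepsilon)^2S\}$ we have $e^{-\beta A_{t_*}}\le e^{-\varepsilon(1+\varepsilon)S}e^{-\beta A_{t_*}/(1+\varepsilon)}$. On $\{\beta A_{t_*}<(1-\varepsilon)^2S\}$ we have $e^{-\beta A_{t_*}}\le e^{\varepsilon(1-\varepsilon)S}e^{-\beta A_{t_*}/(1-\varepsilon)}$.

Each event therefore contributes at most $Ce^{(1-\varepsilon^2)S}$ to (A.8), which is negligible. Off these events, $(1-\varepsilon)^2S\le\beta A_{t_*}\le\beta\bar A$. Hence, for large $bV$,
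$$\mathbb E[H_{t_*};\,A_{t_*}\le\bar A]\ge\frac\kappa2\,e^{(1-\varepsilon)^2S+(1-\varepsilon^2/2)S}\ge\frac\kappa2\,e^{2(1-\varepsilon)S}.\tag{A.9}$$

**(Step 6: From the density to a loss)** For $v\le\bar A$, put
$$\zeta_v=\inf\{t:A_t>v\}\wedge t_*,\qquad F(v)=\mathbb E\big[|X_{\zeta_v}|+|\xi_{\zeta_v}|\big].$$
The function $F$ is bounded. Once $\ell\le1$, $F(\bar A)$ dominates the left side of (A.9).

Let $X^v$ be the density of the market switched off at $\zeta_v$. For $s\ge\zeta_v$,
$$X^v_s=X_{\zeta_v}-\xi_{\zeta_v}\,\frac{1-e^{-r(s-\zeta_v)}}r.$$
All norms on the span of $1$ and $e^{-rs}$ are equivalent. The average of $\mathbb E|X^v_s|$ over $[t_*,T]$ is therefore at least $c_0F(v)$, where $c_0=c_0(r,T,\varepsilon)>0$.

Now extend the stopped market by setting
$$a_s^2=\frac{\varepsilon\varrho^2V}{T-t_*}\,\mathbf 1_{\{X^v_s<0\}},\qquad t_*<s\le T.$$
The total tradeoff is at most $V$. The added coefficient is $\mathcal F_{t_*}$-measurable, and by (3.1) the new density at $s\ge t_*$ has conditional mean $X^v_s$ given $\mathcal F_{t_*}$. Also, $\mathbb E(X^v_s)^-=\frac12(\mathbb E|X^v_s|-1)$. Formula (3.2) and a time change give
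$$-\gamma\varrho^2\mathcal L_\lambda(V)\le\gamma\varrho^2Y^T_0\le\rho_+\int_0^vF(v')\,dv'-\frac{\rho_-\varepsilon\varrho^2V}2\big(c_0F(v)-1\big).$$
Thus, with $C$ independent of $b$ and $V$,
$$F(v)\le C\Big(1+\frac{\mathcal L_\lambda(V)}V\Big)+\frac CV\int_0^vF(v')\,dv',\qquad v\le\bar A\le V.$$
Gronwall's inequality gives $F(\bar A)\le C'(1+\mathcal L_\lambda(V)/V)$. Finally,
$$2(1-\varepsilon)S\ge(1-3\varepsilon)|\varrho|\sqrt{bTV}-1.$$
Since $V\ge1$ when $bV\ge c$, the claim follows from (A.9) for large $bV$. ∎

### Proof of part (ii) of Theorems 3.5 and 3.6

For Theorem 3.5, apply Proposition 3.4 with $\varpi_0=0$ and $b=c_r$. Let $V\to\infty$, and then let $\varepsilon\to0$ and $r\to\infty$. Part (i) gives the matching upper bound, and Lemma 3.3 gives the last assertion.

For Theorem 3.6, take $r=1$ and $\varepsilon=1/8$. We choose $V_j\ge2V_{j-1}$ recursively, starting from $V_0=1$, and put $b_j=V_j^{-\alpha}$. We require $b_j\le2^{-j}c_r$, and $b_jV_j$ large enough for Proposition 3.4 to apply with $\varpi_0=\sum_{i<j}\varpi^{(i)}$.

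The proposition provides $\varpi^{(j)}:[0,T]\to[0,b_j]$ with Lipschitz constant $C_\varepsilon V_j^{1-\alpha}$. It also provides a market with tradeoff at most $V_j$ and loss at least
$$\tfrac12\exp\big\{\tfrac12|\varrho|\sqrt T\,V_j^{(1-\alpha)/2}\big\}.$$
By Lemma 3.1, there is $d_j>0$ such that an admissible uniform perturbation of $\varpi$ of size at most $d_j$ leaves at least half of this loss. We also require $b_i\le2^{-i}d_j$ for all $i>j$.

Then $\varpi=\sum_j\varpi^{(j)}$ gives the required lower bound along $(V_j)$. Since $V_j\ge2V_{j-1}$,
$$|\varpi(s)-\varpi(s')|\le\sum_j\min\big\{V_j^{-\alpha},\,C_\varepsilon V_j^{1-\alpha}|s-s'|\big\}\le C|s-s'|^\alpha.$$
Hence $\lambda^{\varpi,1}$ is $\alpha$-Hölder. ∎

### Proof of Theorem 3.7(ii)

Suppose that $\liminf_{V\to\infty}\mathcal L_\lambda(V)/V<\infty$. We show that $\mathcal V(\lambda)<\infty$.

**(Step 1: A uniform bound on the density)** Take a market with $K_T\le V_0$ that vanishes after $t<T$. Add $\theta_s^2=(V-V_0)h^{-1}\mathbf 1_{\{X_s<0\}}$ on $(t,t+h]$. As in Step 6 above,
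$$\gamma\mathcal L_\lambda(V)\ge\rho_-\frac{V-V_0}h\int_t^{t+h}\mathbb EX_s^-\,ds-C,$$
where $C$ does not depend on $V$. Divide by $V$, let $V\to\infty$ along a suitable sequence, and then let $h\to0$. We obtain $\mathbb E|X_t|\le C_1$, with one constant for all $t<T$ and all markets with bounded tradeoff.

**(Step 2: A discrete equation)** Fix $0\le s_1<\dots<s_J<T$. Let $a=\sqrt{v/h}$ on each $[s_i,s_i+h]$ and $a=0$ elsewhere, and put $L_i=L_{s_i+h}/L_{s_i}$. For fixed $v$, the proof of Lemma 3.1 bounds $\sup_t\|\xi_t\|_{L^2}$ uniformly in $h$. Hence
$$\int_{s_i}^{s_i+h}aX\,dB=X_{s_i}(L_i-1)+O(h)\quad\text{in }L^1.$$
By continuity of $k$ and induction, $\mathbb E|X_{s_j}-X_j|\to0$ as $h\to0$, where
$$X_j=1+\sum_{i<j}k(s_i,s_j)(L_i-1)X_i.$$
This recursion has the form of the splitting scheme in [2]. The $L_i$ are independent and $\log L_i\sim N(-v/2,v)$, so the law of $X_j$ does not depend on $h$. Thus $\mathbb E|X_j|\le C_1$.

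The variable $X_j$ is a polynomial that is affine in each $L_i$. Let $x_j$ be the sum of the absolute values of its coefficients. Setting all $L_i=1$ shows that $x_j\ge1$. As $v\to\infty$, the probability measures $\prod_{i\in I}L_i\,d\mathbb P$ concentrate on the disjoint events $\{i:L_i>1\}=I$. Therefore $\mathbb E|X_j|\to x_j$, and $1\le x_j\le C_1$.

**(Step 3: Recovering the variation)** Let $\mathbf K$ be the lower triangular matrix with entries $\mathbf K_{ji}=k(s_i,s_j)$ for $i\le j$. Its diagonal entries are $1$, so $\mathbf Q=I-\mathbf K^{-1}$ is strictly lower triangular. The recursion becomes
$$X_j=(\mathbf K^{-1}\mathbf 1)_j+\sum_{i<j}\mathbf Q_{ji}L_iX_i.$$
Every monomial in $L_iX_i$ has largest index $i$, so different terms cannot cancel. Hence $x_j\ge\sum_{i<j}|\mathbf Q_{ji}|x_i$.

We have $\mathbf Q_{j,j-1}=k(s_{j-1},s_j)\in[1-c(s_j-s_{j-1}),1]$. It follows that
$$\sum_{i\le j-2}|\mathbf Q_{ji}|\le x_j-x_{j-1}+cC_1(s_j-s_{j-1}).$$
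Let $\mathbf D$ have $1$ on the diagonal and $-1$ just below it, and write $\mathbf K^{-1}=\mathbf D+\mathbf E$. Summing over $j$ shows that the absolute values of the entries of $\mathbf E$ sum to at most $C_2=C_1(1+cT)+cT$. Moreover,
$$\mathbf D\mathbf K\mathbf D=\mathbf D-\mathbf E+\mathbf E\mathbf K\mathbf E,\qquad|\mathbf K_{ji}|\le1.$$
Reading off the entries with $i\le j-2$ gives
$$\sum_j\sum_{i\le j-2}\Big|\int_{s_{j-1}}^{s_j}\big(\pi(s_{i+1},\tau)-\pi(s_i,\tau)\big)d\tau\Big|\le C_2+C_2^2.$$

Fix a grid $0=t_0<\dots<t_l<T$, and let $(s_j)$ run through refinements whose mesh in $[0,T]$ tends to zero. The triangle inequality gives
$$\sum_{i<l}\int_{t_{i+1}}^T|\pi(t_{i+1},\tau)-\pi(t_i,\tau)|\,d\tau\le C_2+C_2^2.$$
Now let the mesh of $(t_i)$ tend to zero. Continuity of $\pi$ and Fatou's lemma give $\mathcal V(\lambda)\le C_2+C_2^2$. ∎

### Proof of Theorem 3.8

For $E\in\mathcal F_{t_0}$, multiplying a solution on $[t_0,T]$ by $\mathbf 1_E$ gives a solution for the market $\theta\mathbf 1_E$. By Lemma 3.1, any square-integrable solution must therefore agree on $[t_0,T]$ with the family obtained by pasting the solutions on the events $\{j\le\Xi<j+1\}$. On $[0,t_0]$ it is determined by martingale representation. This proves uniqueness.

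**(Existence)** By Theorem 3.6(i) or 3.7(i) with $V=\lfloor\Xi\rfloor+1$, the pasted family satisfies $|Y^T_t|\le\Pi$ for an $\mathcal F_{t_0}$-measurable $\Pi\ge1$. Under either hypothesis in (i), $\mathbb E[\Pi^2\Xi]<\infty$. Since $Y^\tau_t=Y^T_t-\mathbb E_tY^T_\tau$, we have $|Y^\tau_t|\le2\Pi$. Itô's formula gives
$$\mathbb E_{t_0}\int_{t_0}^\tau|Z^\tau_s|^2ds\le4\Pi\,\mathbb E_{t_0}\int_{t_0}^T\big(f_s+|a_s\bar Z_s|\big)ds.$$
By (A.1) and Young's inequality, the left side is at most $C\Pi^2\Xi$, uniformly in $\tau$. Martingale representation of $Y^\tau_{t_0}$ now extends the family to a square-integrable solution on $[0,T]$.

**(Non-existence)** Apply Theorem 3.6(ii) on $[t_0,T]$ with the Brownian motion $B-B_{t_0}$, and extend $\varpi$ to $[0,t_0]$ by the constant $\varpi(t_0)$. We obtain $\nu>0$, numbers $V_j\ge2^j$, and markets $\theta^j$ independent of $\mathcal F_{t_0}$ such that
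$$K^j_T\le V_j,\qquad Y^{T,j}_{t_0}\le-\exp\{2\nu V_j^{(1-\alpha)/2}\}.$$
Choose an $\mathcal F_{t_0}$-measurable partition $(E_j)$ with $\mathbb P(E_j)$ proportional to $\exp\{-2\nu V_j^{(1-\alpha)/2}\}$. The market $\theta=\sum_j\theta^j\mathbf 1_{E_j}$ belongs to $\mathcal M_\nu$, with $\Xi=\sum_jV_j\mathbf 1_{E_j}$.

Its pasted family has $\mathbb E[Y^T_{t_0}]=-\infty$. A square-integrable solution would instead satisfy $Y^T_{t_0}=Y^T_0+\int_0^{t_0}Z^T_s\,dB_s\in L^2$. Hence no such solution exists. ∎
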